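# A Potential Theory Approach to De-anonymization of Band-Limited Gaussian Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching of two databases of band-limited Gaussian time series is studied. Such series have differential entropy rate $-\infty$, so the entropy-rate formula for the matching capacity is undefined. The two series of each member are assumed jointly stationary, with spectral densities supported on finitely many bands and coherence bounded away from one. Each database stores $m$ consecutive samples, either exactly or rounded to a vanishing step $e^{-\gamma m+o(m)}$. The bands, precisions and observation windows of the two databases may differ. The capacity is determined in terms of two equilibrium measures from logarithmic potential theory. Below it almost all members can be matched, and above it only a vanishing fraction. For aligned windows, the classical Gaussian information rate is weighted at each frequency by the smaller of the two equilibrium densities. Consequently, low-order digits can multiply the capacity, and databases that cover disjoint time periods can have positive capacity.

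## I. Introduction

Many sensitive databases hold one time series per member, such as a location trace or a physiological signal. These series are often oversampled or smoothed, and are then released with the names removed. Removing names gives little protection against an attacker who holds a second, correlated database [1], [2].

The limits of such attacks have been studied for databases of $n$ members whose entries have length $m$. Exact recovery of all labels was analyzed in [3]. Shirani, Garg and Erkip [4] asked instead that the fraction of correct labels tend to one, and allowed the entries to be stationary processes with densities. They found that the critical value of $R=\lim\frac1m\log n$ is the mutual information rate. They express this rate as $h(\mathsf X)+h(\mathsf Y)-h(\mathsf X,\mathsf Y)$, and build typical sets from these three differential entropy rates using Barron's theorem [5]. For Gaussian entries, thresholds in terms of the mutual information between two matching entries were obtained in [6], [7]. Finite-alphabet entries with synchronization errors were treated in [8].

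Band-limited Gaussian series belong to the model of [4], since every finite block has a density. However, all three entropy rates equal $-\infty$. The obvious substitute is the classical spectral formula [9]
$$C_0=\int -\tfrac12\log\big(1-|\rho(\omega)|^2\big)\,d\lambda(\omega),\tag{1}$$
where $\rho$ is the coherence and $\lambda$ is the uniform probability measure on frequencies. This cannot be right in general. If $\mathsf Y$ is $\mathsf X$ plus independent noise with a proportional spectrum, then the information per sample does not depend on the bandwidth, whereas (1) is proportional to it. The extra information lies in the low-order digits.

In channel coding these digits can be ignored, because block lengths far exceed word lengths. In database matching, $m$ is only about $(\log n)/R$, so it can be comparable to the number of stored bits. This suggests the following question: *what is the matching capacity of band-limited databases, and how does it depend on the number of digits stored?*

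We answer it for jointly stationary Gaussian series with finitely many bands and coherence bounded away from one. A database with band set $A$ and rounding step $e^{-\gamma m+o(m)}$ is assigned a probability density $\phi_{A,\gamma}$ on frequencies, which solves a weighted equilibrium problem. If the two databases cover the same time window, the capacity is
$$C=\int -\tfrac12\log\big(1-|\rho|^2\big)\,\min\{\phi_{A_1,\gamma_1},\phi_{A_2,\gamma_2}\}\,d\lambda .\tag{2}$$
Informally, an entry behaves at frequency $\omega$ like an observation over a period of length $m\phi_{A,\gamma}(\omega)$ centered on its window. The general formula (6) counts the overlap of two such periods, and allows the windows to be offset. For unrounded entries, (2) also gives the mutual information rate of two band-limited Gaussian processes.

Several related results are known.

- Gray and Kieffer [10] showed that the information rate of unquantized blocks can exceed the supremum of the rates of fixed quantizations.
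- Slepian's eigenvalue asymptotics [11] count the modes of one flat low-pass spectrum that lie above an exponentially small noise floor. This covers Proposition 1 below for identical flat low-pass spectra, equal floors and aligned windows.
- Toeplitz determinants whose symbols vanish, or are exponentially small, on an arc were analyzed in [12], [13].
- The local structure of a single space of polynomials is known to be governed by an equilibrium density [14].

Our problem requires the relative position of two such spaces, with different weights and supports. To our knowledge, neither (2) nor (6) has appeared before. The proof combines Hermite's interpolation formula [15] with a dimension count in the style of Landau [16]. The coding arguments adapt those of [4], [6] to rounded entries.

Sections II and III fix the notation and the model. Section IV computes the canonical correlations between two entries. Section V gives the matching scheme, and Section VI proves a strong converse. Section VII evaluates the capacity in examples, and Section VIII concludes.

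## II. Notation

Logarithms are natural, and $[n]=\{1,\dots,n\}$. The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries the uniform probability measure $\lambda$. The inner product and norm of $L^2(\lambda)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. A *band set* is a nonempty finite union of closed arcs of positive length, possibly all of $\mathbb T$.

The nearest multiple of $\Delta$ to $x$ is $[x]_\Delta$, and $[x]_0=x$. A sequence $\Delta=\Delta_m\ge0$ *has exponent* $\gamma\in[0,\infty]$ if $\Delta\to0$ and $\frac1m\log(1/\Delta)\to\gamma$. The zero sequence has exponent $\infty$. Limits are taken as $m\to\infty$, and the index $m$ is usually suppressed.

## III. Problem Formulation

**Definition 1 (Band-Limited Source).** A source is a centered, real, jointly stationary Gaussian process $(X_k,Y_k)_{k\in\mathbb Z}$ with spectral densities $f_1,f_2\in L^1(\lambda)$ and cross-spectral density $f_{12}$, so that $\mathbb EX_kY_l=\int e^{i(k-l)\theta}f_{12}\,d\lambda$. It is required to satisfy two conditions.

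1. Each $f_j$ is positive almost everywhere on a band set $A_j$, and zero outside it.
2. The coherence $\rho=f_{12}/\sqrt{f_1f_2}$, taken as zero outside $A_1\cap A_2$, satisfies $|\rho|\le\rho_0$ for some $\rho_0<1$.

No smoothness of the spectra is assumed.

**Definition 2 (Correlated Databases).** Let $\Delta_1,\Delta_2$ have exponents $\gamma_1,\gamma_2$, and let $d$ be an integer with $d/m\to\tau\in\mathbb R$. Each of $n$ members has an independent copy of the source, which produces the two entries
$$U^{(1)}=\big([X_k]_{\Delta_1}\big)_{0\le k<m},\qquad U^{(2)}=\big([Y_{d+k}]_{\Delta_2}\big)_{0\le k<m}.$$
The database $\mathcal D^{(1)}$ lists the first entries with their labels. Position $j$ of $\mathcal D^{(2)}$ holds the second entry of member $\Theta(j)$, where $\Theta$ is an independent uniform permutation of $[n]$. The rate of growth $R=\lim\frac1m\log n$ is assumed finite.

**Definition 3 (Matching Scheme).** A scheme knows the model, observes both databases, and outputs a possibly randomized map $\widehat\Theta:[n]\to[n]$. Its accuracy is
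$$q=\frac1n\sum_{j\in[n]}P\big(\widehat\Theta(j)=\Theta(j)\big).$$
The scheme is successful if $q\to1$.

**Remark 1.** The setting of [4] corresponds to $\Delta_1=\Delta_2=0$ and $d=0$. Storing $b$ bits after the binary point gives $\gamma=(\log 2)\lim b/m$. The windows are essentially disjoint when $|\tau|\ge1$.

## IV. Preliminaries

### A. Equilibrium Densities

**Definition 4 (Equilibrium Measure).** Given a band set $A$ and $\gamma\in[0,\infty]$, put $Q=0$ on $A$ and $Q=\gamma$ elsewhere. The equilibrium measure $\mu$ is the probability measure on $\mathbb T$ that minimizes
$$\iint\log\frac1{|e^{i\omega}-e^{i\theta}|}\,d\mu(\omega)\,d\mu(\theta)+2\int Q\,d\mu .$$

Since $Q$ is lower semicontinuous, the following facts hold [17, Thm. I.1.3]. The minimizer exists, is unique, and has finite logarithmic energy, hence no atoms. Moreover, there is a constant $F$ such that
$$g(z)=F+\int\log\Big|2\sin\frac{z-\theta}2\Big|\,d\mu(\theta),\qquad z\in\mathbb C,$$
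satisfies $g\ge Q$ on $\operatorname{supp}\mu$, and $g\le Q$ on $\mathbb T$ outside a set of capacity zero, hence almost everywhere. Conversely, a probability measure of finite energy for which these two inequalities hold everywhere is the minimizer [17, Thm. I.3.3].

We will repeatedly use the identity
$$\Big|2\sin\frac{x+iy}2\Big|^2=2\cosh y-2\cos x.\tag{3}$$
It shows that $g(\theta+iy)$ is even in $y$, increases with $|y|$, and is at least $F+\log|y|$.

Call $\omega$ *regular* if it is interior to $\operatorname{supp}\mu$ and is not a boundary point of $A$.

**Lemma 1.**

1. We have $0\le g\le Q$ on $\mathbb T$, and $g=Q$ on $\operatorname{supp}\mu$. The support contains $A$, and all but finitely many of its points are regular.
2. The measure $\mu$ has a density $\phi=\phi_{A,\gamma}$ with respect to $\lambda$. At a regular point $\omega$,
$$g(\theta+iy)=Q(\omega)+\tfrac12\phi(\omega)|y|+o(|y|)\quad\text{as }(\theta,y)\to(\omega,0).\tag{4}$$
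3. If $\gamma=0$ or $A=\mathbb T$, then $\phi\equiv1$. Otherwise $\phi>1$ in the interior of $A$.

*Proof.* Every $\omega$ is an endpoint of arbitrarily short arcs on which $Q\le Q(\omega)$. The average of $\log|2\sin((\cdot-\theta)/2)|$ over such an arc is at least its value at $\omega$ minus an absolute constant. The average tends to that value as the arc shrinks. Fatou's lemma therefore gives $g(\omega)\le Q(\omega)$ for every $\omega$.

Let $(\alpha,\beta)$ be a component of the complement of the support. The function $g$ is strictly concave on $[\alpha,\beta]$, so $g>\min\{Q(\alpha),Q(\beta)\}\ge0$ on $(\alpha,\beta)$. Since $g\le Q$, this component does not meet $A$, and at least one of its endpoints belongs to $A$. That endpoint is a boundary point of $A$. Hence there are finitely many components, which proves part 1.

For $y>0$, let $\mathcal P_y(x)=\sinh y/(\cosh y-\cos x)$ be the Poisson kernel. We have
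$$\log\Big|2\sin\frac{x+iy}2\Big|=\frac y2+\log|1-e^{ix-y}|,$$
and the last term is the Poisson integral of its boundary values. Together with (3), this gives
$$g(\theta+iy)=\frac y2+\int\mathcal P_y(\theta-\vartheta)g(\vartheta)\,d\lambda(\vartheta),\qquad 2\partial_yg(\theta+iy)=\int\mathcal P_y(\theta-\vartheta)\,d\mu(\vartheta).$$
Near a regular $\omega$, the integrable function $g-Q(\omega)$ vanishes. The first formula then shows that, uniformly for $\theta$ near $\omega$, the quantity $2\partial_yg(\theta+iy)$ tends as $y\downarrow0$ to the continuous function
$$\phi(\theta)=1+\int\frac{g(\vartheta)-Q(\omega)}{\sin^2((\theta-\vartheta)/2)}\,d\lambda(\vartheta).\tag{5}$$
The second formula shows that the same quantity tends weakly to $\mu$. Thus $\mu=\phi\lambda$ near $\omega$, and (4) holds. The finitely many other points of the support carry no mass.

If $\gamma=0$ or $A=\mathbb T$, then $g\equiv0$ on $\mathbb T$, the support is $\mathbb T$, and $\phi\equiv1$. Otherwise $g>0$ on some arc, namely a gap of the support or a part of the support outside $A$. Then (5) gives $\phi>1$ inside $A$. ∎

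**Lemma 2.** Let $N=N_m$ be monic polynomials of degree $m$ with zeros on the unit circle, whose normalized zero-counting measures tend weakly to $\mu$. For each fixed $y\ne0$, uniformly in $\theta$,
$$\tfrac1m\log|N(e^{i(\theta+iy)})|\to g(\theta+iy)-F-y/2 .$$
Moreover,
$$\max_{\theta\in A}|N(e^{i\theta})|\le e^{m(-F+o(1))},\qquad \max_{\theta\in\mathbb T}|N(e^{i\theta})|\le e^{m(\gamma-F+o(1))}.$$

*Proof.* For $z=\theta+iy$ we have $|e^{iz}-e^{i\vartheta}|=e^{-y/2}|2\sin((z-\vartheta)/2)|$. The first claim follows from weak convergence and equicontinuity.

By (3), for every fixed $y>0$,
$$\tfrac1m\log|N(e^{i\theta})|\le g(\theta+iy)-F+o(1)$$
uniformly in $\theta$. As $y\downarrow0$, the continuous functions $g(\cdot+iy)$ decrease to $g$. Their maxima over a compact set therefore decrease to the maximum of $g$ over that set. Now use $g\le Q$. ∎

Write $\phi_j=\phi_{A_j,\gamma_j}$, and let $L(\omega)$ be the length of the intersection
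$$\Big[-\frac{\phi_1(\omega)}2,\ \frac{\phi_1(\omega)}2\Big]\cap\Big[\tau-\frac{\phi_2(\omega)}2,\ \tau+\frac{\phi_2(\omega)}2\Big].$$
The capacity will be shown to equal
$$\boxed{\,C=\int-\tfrac12\log\big(1-|\rho(\omega)|^2\big)\,L(\omega)\,d\lambda(\omega).\,}\tag{6}$$
For $\tau=0$ this is (2).

### B. Wave Packets

For an integer $\kappa\ge1$ and $(\omega,t)\in\mathbb T\times\mathbb R$, define
$$u_{\omega,t}(\theta)=a\exp\big\{m\kappa(\cos(\theta-\omega)-1)+ik\theta\big\},\qquad k=\lfloor m(t+\tfrac12)\rfloor,$$
where $a>0$ is chosen so that $\|u_{\omega,t}\|=1$. Note that $a=O((m\kappa)^{1/4})$.

Parseval's identity in $k$, followed by integration in $\omega$, gives
$$m\iint|\langle v,u_{\omega,t}\rangle|^2\,dt\,d\lambda(\omega)=\|v\|^2\qquad\text{for all }v\in L^2(\lambda).$$
Hence every operator $T$ of finite rank satisfies
$$\frac1m\operatorname{tr}T=\iint\langle Tu_{\omega,t},u_{\omega,t}\rangle\,dt\,d\lambda(\omega).\tag{7}$$

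Let $f\in L^1(\lambda)$ be positive almost everywhere on $A$ and zero elsewhere. Let $\sigma$ have exponent $\gamma$, and let $d/m\to\tau$. Put $s=\sqrt{f+\sigma^2}$, and define
$$\mathcal V=\big\{s(\theta)e^{id\theta}P(e^{i\theta}):\ P\text{ a polynomial},\ \deg P<m\big\},$$
$$\Omega=\{(\omega,t):|t-\tau|<\phi_{A,\gamma}(\omega)/2\}.\tag{8}$$
The space $\mathcal V$ has dimension $m$, and the region $\Omega$ has measure one. The next lemma is the main step of the paper.

**Lemma 3.** For almost every $(\omega,t)\in\Omega$ and every sufficiently large fixed $\kappa$, the distance from $u_{\omega,t}$ to $\mathcal V$ tends to zero.

*Proof.* Multiplying by $e^{-id\theta}$ reduces the claim to $d=\tau=0$, since we will only use $k/m\to t+\frac12$. We may assume that $\omega$ is regular. If $\omega\in A$, we may also assume that it is a Lebesgue point of $f$ with $f(\omega)>0$. If $\omega\notin A$, then $\gamma<\infty$. In both cases
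$$1/s(\omega)\le e^{m(Q(\omega)+o(1))}.\tag{9}$$

Write $u=u_{\omega,t}$ and $\eta=\phi(\omega)/2-|t|>0$. By (4) there is $r\in(0,1]$ such that
$$g(\theta+iy)\ge Q(\omega)+(|t|+\eta/2)y\qquad\text{for }|\theta-\omega|\le r,\ 0<y\le r.\tag{10}$$
If $\omega\notin A$, take $r$ so small that this arc of values of $\theta$ avoids $A$.

*Step 1: removing the weight.* We claim that $\|(s/s(\omega)-1)u\|\to0$.

For $\omega\in A$, note that $|s(\theta)-s(\omega)|^2\le|f(\theta)-f(\omega)|$. The claim follows because $|u|^2$ is a symmetric decreasing approximate identity at the Lebesgue point $\omega$.

For $\omega\notin A$, the factor $s/s(\omega)-1$ vanishes on $|\theta-\omega|\le r$ and has norm at most $e^{m(\gamma+o(1))}$. Outside that arc, $|u|\le ae^{-m\kappa(1-\cos r)}$. The claim follows for large $\kappa$.

Since $sP/s(\omega)\in\mathcal V$, it now suffices to find $P$ of degree less than $m$ with $\|s(u-P)\|/s(\omega)\to0$.

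*Step 2: interpolation.* Write $u(\theta)=E(e^{i\theta})$, where $E$ is holomorphic on $\mathbb C\setminus\{0\}$. Set $y=\eta/(4\kappa)$, which is at most $r$ for large $\kappa$. Let $\Gamma$ be the oriented boundary of the annulus $e^{-y}<|\zeta|<e^y$. With $N$ as in Lemma 2, define
$$P(w)=\frac1{2\pi i}\oint_\Gamma\frac{N(\zeta)-N(w)}{N(\zeta)(\zeta-w)}E(\zeta)\,d\zeta .$$
This is a polynomial of degree less than $m$. For $|w|=1$, Cauchy's formula gives
$$E(w)-P(w)=\frac{N(w)}{2\pi i}\oint_\Gamma\frac{E(\zeta)}{N(\zeta)(\zeta-w)}\,d\zeta .$$
Thus
$$\|s(u-P)\|\le K_y\,\|sN\|\,\max_\Gamma|E/N|,$$
where $K_y$ does not depend on $m$. Lemma 2 gives
$$\|sN\|^2\le\Big(\int f\,d\lambda\Big)\max_A|N|^2+\sigma^2\max_{\mathbb T}|N|^2\le e^{2m(-F+o(1))}.$$
When $\gamma=\infty$, the bound $|N|\le2^m$ suffices for the second term.

At $\zeta=e^{i(\theta\pm iy)}$,
$$\tfrac1m\log|E(\zeta)|=\kappa(\cos(\theta-\omega)\cosh y-1)\mp(t+\tfrac12)y+o(1).$$
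Combining this with Lemma 2 yields $\|s(u-P)\|\le e^{m(\max_\theta\Psi(\theta)+o(1))}$, where
$$\Psi(\theta)=|t|y+\kappa(\cos(\theta-\omega)\cosh y-1)-g(\theta+iy).$$

*Step 3: the exponent.* We have $\kappa(\cosh y-1)\le\kappa y^2=\eta y/4$. For $|\theta-\omega|\le r$, (10) therefore gives
$$\Psi(\theta)\le-Q(\omega)-\eta y/4 .$$
For all other $\theta$, the bound $g(\theta+iy)\ge F+\log y$ gives
$$\Psi(\theta)\le|t|+\eta-\kappa(1-\cos r)-F+\log(4\kappa/\eta),$$
which tends to $-\infty$ as $\kappa\to\infty$. Hence $\max\Psi<-Q(\omega)$ for all large $\kappa$, and (9) completes the proof. ∎

The packets supplied by Lemma 3 already account for the whole dimension of $\mathcal V$. This forces the remaining packets to be nearly orthogonal to it.

**Lemma 4.** Let $\Pi$ be the orthogonal projection onto $\mathcal V$. If $\kappa=\kappa_m\to\infty$ sufficiently slowly, then
$$\iint\big\|\Pi u_{\omega,t}-\mathbf 1_\Omega(\omega,t)\,u_{\omega,t}\big\|^2\,dt\,d\lambda(\omega)\to0 .$$

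*Proof.* Let $\delta(\kappa,m)=\iint_\Omega\|(I-\Pi)u_{\omega,t}\|^2$. The integrand is at most one, and $\Omega$ has measure one. Lemma 3 and the reverse Fatou lemma give
$$\lim_{\kappa\to\infty}\limsup_{m\to\infty}\delta(\kappa,m)=0.$$
So $\delta(\kappa_m,m)\to0$ when $\kappa_m$ grows sufficiently slowly. By (7), $\iint\|\Pi u_{\omega,t}\|^2=1$. It follows that
$$\iint_{\Omega^c}\|\Pi u_{\omega,t}\|^2=1-\iint_\Omega\|\Pi u_{\omega,t}\|^2=\delta(\kappa,m).$$
The integral in the statement therefore equals $2\delta(\kappa_m,m)$. ∎

### C. Canonical Correlations

We first replace rounding by Gaussian noise. Let $Z_k,Z'_k$ be independent standard Gaussian variables, independent of the source, and put
$$\widetilde X=(X_k+\sigma_1Z_k)_{0\le k<m},\qquad\widetilde Y=(Y_{d+k}+\sigma_2Z'_k)_{0\le k<m}.\tag{11}$$

**Proposition 1.** Suppose that $\sigma_1,\sigma_2$ have exponents $\gamma_1,\gamma_2$. Then the canonical correlations $r_1,\dots,r_m$ of $\widetilde X$ and $\widetilde Y$ are at most $\rho_0$. For every integer $p\ge1$,
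$$\frac1m\sum_{l=1}^mr_l^{2p}\to\int|\rho|^{2p}L\,d\lambda .\tag{12}$$
Consequently, $\frac1mI(\widetilde X;\widetilde Y)\to C$.

*Proof.* Define $s_j,\mathcal V_j,\Omega_j,\Pi_j$ as in (8) and Lemma 4. For $j=1$ use $(f_1,\sigma_1)$ with offset $0$, and for $j=2$ use $(f_2,\sigma_2)$ with offset $d$.

The map
$$\sum_k c_k\widetilde X_k\ \longmapsto\ s_1\sum_k c_ke^{ik\theta}$$
is an isometry from the complex linear forms in $\widetilde X$ onto $\mathcal V_1$. Forms in $\widetilde Y$ are identified with $\mathcal V_2$ in the same way. The covariance of the forms represented by $v_1$ and $v_2$ is $\langle\rho_mv_1,v_2\rangle$, where $\rho_m=f_{12}/(s_1s_2)$ is taken as zero outside $A_1\cap A_2$. Hence the $r_l^2$ are the eigenvalues on $\mathcal V_1$ of
$$T=\Pi_1\,\overline{\rho_m}\,\Pi_2\,\rho_m\,\Pi_1 .$$
Since $|\rho_m|\le\rho_0$, we have $r_l\le\rho_0$. Also $\rho_m\to\rho$ in $L^2(\lambda)$, by dominated convergence.

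Choose $\kappa_m$ so that Lemma 4 holds for both $j=1$ and $j=2$. The norm $\|(\rho_m-\rho(\omega))u_{\omega,t}\|$ does not depend on $t$. The integral of its square over $\omega$ is at most
$$2\|\rho_m-\rho\|^2+2\int|u_{0,0}(x)|^2\,\|\rho(\cdot+x)-\rho\|^2\,d\lambda(x),$$
which tends to zero by continuity of translations in $L^2$.

Thus each factor $S$ of $T$ is a contraction satisfying $\|Su_{\omega,t}-\chi_S\,u_{\omega,t}\|\to0$ in measure on $\Omega_1$. Here the scalar $\chi_S$ is $\mathbf 1_{\Omega_1}$, $\mathbf 1_{\Omega_2}$, $\rho(\omega)$ or $\overline{\rho(\omega)}$, according to the factor. Telescoping over the factors gives
$$\langle T^pu_{\omega,t},u_{\omega,t}\rangle\to\mathbf 1_{\Omega_2}(\omega,t)\,|\rho(\omega)|^{2p}\quad\text{in measure on }\Omega_1 .$$
Outside $\Omega_1$, the left side is bounded by $\|\Pi_1u_{\omega,t}\|^2$, whose integral over $\Omega_1^c$ tends to zero. By (7) and bounded convergence,
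$$\frac1m\operatorname{tr}T^p\to\iint_{\Omega_1\cap\Omega_2}|\rho(\omega)|^{2p}\,dt\,d\lambda(\omega).$$
This is (12).

Finally,
$$I(\widetilde X;\widetilde Y)=-\frac12\sum_l\log(1-r_l^2)=\sum_{p\ge1}\frac1{2p}\sum_lr_l^{2p}.$$
After division by $m$, the $p$th term is at most $\rho_0^{2p}$. We may therefore pass to the limit term by term. ∎

## V. Database Matching Scheme

The scheme adds Gaussian noise to every entry, at a level that masks the rounding error and has the same exponent. It then tests pairs of entries for joint typicality. The test uses the information density, because the separate entropy rates are infinite.

Take $\sigma_j=\Delta_j\min\{m,\Delta_j^{-1/2}\}$, with $\sigma_j=0$ if $\Delta_j=0$. Then $\sigma_j$ has exponent $\gamma_j$, and $\Delta_j/\sigma_j\to0$ along the indices at which $\Delta_j>0$.

Let $M_1,M_2$ be matrices that put the vectors (11) in canonical form. That is, $M_1\widetilde X$ and $M_2\widetilde Y$ are standard Gaussian vectors with cross-covariance $\operatorname{diag}(r_l)$. In the coordinates $\xi=M_1x$ and $\xi'=M_2y$, the information density of $(\widetilde X,\widetilde Y)$ is
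$$\imath(x,y)=I(\widetilde X;\widetilde Y)+\sum_{l=1}^m\frac{2r_l\xi_l\xi'_l-r_l^2(\xi_l^2+\xi_l'^2)}{2(1-r_l^2)}.\tag{13}$$
For $\epsilon>0$, define the typical set
$$\mathcal A_\epsilon=\big\{(x,y):\ |M_1x|\le2\sqrt m,\ \ |M_2y|\le2\sqrt m,\ \ \imath(x,y)\ge m(C-\epsilon)\big\}.$$

Add independent $\mathcal N(0,\sigma_j^2)$ noise to every sample of $\mathcal D^{(j)}$, for $j=1,2$. For each position $j\in[n]$ of the second database, let $\mathcal L_j$ be the set of members whose first entry is typical with the entry in that position. If $\mathcal L_j$ has exactly one element, output it as $\widehat\Theta(j)$. Otherwise output an arbitrary label.

**Lemma 5.** After the noise is added, the two entries of one member lie in $\mathcal A_\epsilon$ with probability tending to one. For large $m$, entries of two different members lie in $\mathcal A_\epsilon$ with probability at most $e^{-m(C-2\epsilon)}$.

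*Proof.* A noisy entry equals the corresponding vector in (11) plus a rounding error of norm at most $\sqrt m\,\Delta_j/2$. If $\Delta_j>0$, the covariance of that vector is at least $\sigma_j^2I$, so $M_j$ has operator norm at most $1/\sigma_j$. In canonical coordinates, the rounding error therefore has norm $o(\sqrt m)$, deterministically.

The quadratic form in (13) has operator norm at most $1/(1-\rho_0)$. So rounding changes $\imath$ by $o(m)$ whenever the canonical norms, before or after rounding, are at most $2\sqrt m$.

For one member, $|M_1\widetilde X|$ and $|M_2\widetilde Y|$ are $(1+o(1))\sqrt m$ in probability. The variable $\imath(\widetilde X,\widetilde Y)$ has variance $\sum_l r_l^2\le m$, and its mean is $mC+o(m)$ by Proposition 1. Chebyshev's inequality gives the first claim.

For two different members, typicality implies $\imath(\widetilde X,\widetilde Y)\ge m(C-2\epsilon)$ once $m$ is large. In this case the two vectors are independent, so $\mathbb Ee^{\imath(\widetilde X,\widetilde Y)}=1$. Markov's inequality gives the second claim. ∎

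**Theorem 1.** For databases as in Definitions 1 and 2, a successful matching scheme exists whenever $R<C$.

*Proof.* Choose $\epsilon$ with $R<C-2\epsilon$. By Lemma 5 and the union bound,
$$1-q\le o(1)+ne^{-m(C-2\epsilon)}\to0 .\qquad∎$$

## VI. Converse

We first show that the rounded entries carry the same information rate as their Gaussian counterparts.

**Lemma 6.** We have $\frac1mI(U^{(1)};U^{(2)})\to C$.

*Proof.* Apply the data-processing inequality for relative entropy to the test of Lemma 5. This gives
$$I(U^{(1)};U^{(2)})\ge(1-o(1))\,m(C-2\epsilon)-\log2$$
for every $\epsilon<C/2$. The lower bound follows, and it is trivial if $C=0$.

For the upper bound, use (11) with $\sigma_j=\Delta_j/m$, which also has exponent $\gamma_j$. The chain rule gives
$$I(U^{(1)};U^{(2)})\le I(\widetilde X;\widetilde Y)+H(U^{(1)}|\widetilde X)+H(U^{(2)}|\widetilde Y),$$
where an entropy term is omitted if the corresponding $\Delta_j$ is zero. By Proposition 1, it remains to show that each entropy term is $o(m)$.

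Consider the first term, and put
$$J=\big([X_0+\sigma_1Z_0]_{\Delta_1}-[X_0]_{\Delta_1}\big)/\Delta_1 .$$
By stationarity, $H(U^{(1)}|\widetilde X)\le mH(J)$. The integer $|J|$ counts the cell boundaries between $X_0$ and $X_0+\sigma_1Z_0$.

The density $p_X$ of $X_0$ is unimodal, so $\sum_{l\in\mathbb Z}p_X(x+l\Delta_1)\le\max p_X+1/\Delta_1$ for every $x$. Therefore
$$\mathbb E|J|\le\sigma_1(\max p_X+1/\Delta_1)\to0 .$$
For every $\beta>0$,
$$H(J)\le\beta\,\mathbb E|J|+\log\sum_{l\in\mathbb Z}e^{-\beta|l|}.$$
Letting $m\to\infty$ and then $\beta\to\infty$ gives $H(J)\to0$. The second term is handled in the same way. ∎

**Theorem 2.** For databases as in Definitions 1 and 2, if $R>C$, then every matching scheme has accuracy $q\to0$.

*Proof.* Let $\mathcal O$ consist of both databases, the randomness of the given scheme, and the noise used in Section V. The last two components are independent of the databases and of $\Theta$. The entries of $\mathcal D^{(2)}$ are i.i.d., and they are conditionally independent given $(\Theta,\mathcal D^{(1)})$. Hence
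$$I(\Theta;\mathcal O)\le I(\Theta,\mathcal D^{(1)};\mathcal D^{(2)})=nI(U^{(1)};U^{(2)}).$$
By Lemma 6 and $n!\ge(n/e)^n$,
$$\frac1nH(\Theta|\mathcal O)\ge m(R-C)-o(m).\tag{14}$$

For an upper bound, use the lists $\mathcal L_j$ of Section V. By Lemma 5,
$$P(\Theta(j)\notin\mathcal L_j)=o(1),\qquad\mathbb E|\mathcal L_j|\le\Lambda:=1+ne^{-m(C-2\epsilon)}.$$
To describe $\Theta(j)$ given $\mathcal O$, first state which of three cases occurs:

- $\widehat\Theta(j)$ is correct;
- $\widehat\Theta(j)$ is wrong and $\Theta(j)\in\mathcal L_j$;
- $\widehat\Theta(j)$ is wrong and $\Theta(j)\notin\mathcal L_j$.

The remaining entropy in these cases is at most $0$, $\log|\mathcal L_j|$ and $\log n$, respectively. Since $\log|\mathcal L_j|\le\log\Lambda+|\mathcal L_j|/\Lambda$, we obtain
$$H(\Theta(j)|\mathcal O)\le\log3+P\big(\widehat\Theta(j)\ne\Theta(j)\big)\log\Lambda+1+o(\log n).$$
Average over $j$, use subadditivity of entropy, and compare with (14). This gives
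$$R-C\le(1-q)(R-C+2\epsilon)+o(1).$$
Thus $\limsup q\le2\epsilon/(R-C+2\epsilon)$. Since $\epsilon>0$ is arbitrary, $q\to0$. ∎

**Remark 2.** Theorems 1 and 2 identify $C$ as the matching capacity. They make no claim at $R=C$.

## VII. Special Cases

### A. Validity of the Classical Formula

**Corollary 1.** Suppose that $\tau=0$ and that $\rho$ is not almost everywhere zero. Then $C\ge C_0$. Equality holds if and only if at least one of the two databases has $A_j=\mathbb T$ or $\gamma_j=0$.

*Proof.* The coherence vanishes outside $A_1\cap A_2$. On this set, apply part 3 of Lemma 1 to the minimum in (2). ∎

With aligned windows, a curator can therefore restore the classical value by rounding one database to $b$ bits, where $b\to\infty$ and $b=o(m)$. When neither database is full-band, any precision that is linear in $m$ in both databases gives a strictly larger capacity.

### B. Low-Pass Entries

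Let $A=[-W,W]$ with $0<W<\pi$, and let $\gamma>0$. The equilibrium density is known explicitly [13]. We include a short verification.

The function
$$G(V)=\frac12\int_W^V\sqrt{\frac{\cos\theta-\cos V}{\cos W-\cos\theta}}\,d\theta$$
increases continuously from $0$ to $\gamma^*(W)=\log\cot(W/4)$ as $V$ goes from $W$ to $\pi$. Choose $V$ with $G(V)=\min\{\gamma,\gamma^*(W)\}$. Then, for $|\omega|\le\pi$,
$$\phi_{A,\gamma}(\omega)=\sqrt{\frac{\cos\omega-\cos V}{\cos\omega-\cos W}}\qquad\text{if }|\omega|<W\text{ or }|\omega|>V,\tag{15}$$
and the density is zero for $W<|\omega|<V$.

To verify this, let $\mathcal H(z)$ be the principal square root of $(\cos z-\cos V)/(\cos z-\cos W)$ in the upper half-plane. It is periodic, has positive real part, tends to $1$ at $i\infty$, and has only inverse square-root singularities on the boundary. It is therefore the Herglotz transform of the probability density (15). The associated function $g$ satisfies $g'=\frac12\operatorname{Im}\mathcal H$ on the real line. Normalize $g$ to vanish on $A$. It then rises monotonically to $G(V)$ across each gap and is constant on the rest of the circle. These are the inequalities that characterize the minimizer.

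**Corollary 2.** Let $A_j=[-W_j,W_j]$ with $0<W_1\le W_2\le\pi$. Suppose that $-\frac12\log(1-|\rho|^2)$ equals a constant $c>0$ on $A_1$, so that $C_0=cW_1/\pi$.

1. If $\tau=0$ and $\gamma_j\ge\gamma^*(W_j)$ for $j=1,2$, then
$$C=\frac{2c}\pi\arcsin\frac{\sin(W_1/2)}{\sin(W_2/2)} .$$
2. If $W_1=W_2=W$, $\gamma_1,\gamma_2\ge\gamma^*(W)$ and $|\tau|\le1/\sin(W/2)$, then
$$C=c\Big(1-\frac{|\tau|W}\pi\Big).$$
3. If $W_1=W_2<\pi$ and at least one $\gamma_j$ is positive, then $C>0$ for every $\tau$.

*Proof.* In parts 1 and 2, on $A_j$,
$$\phi_j(\omega)=\frac{\cos(\omega/2)}{\sqrt{\sin^2(W_j/2)-\sin^2(\omega/2)}} .$$
This is (15) with $V=\pi$, and it also holds when $W_j=\pi$.

In part 1, $\phi_2\le\phi_1$ on $A_1$, so $C=c\int_{A_1}\phi_2\,d\lambda$. The substitution $x=\sin(\omega/2)$ evaluates the integral.

In part 2, $\phi_1=\phi_2\ge1/\sin(W/2)\ge|\tau|$ on the band. Hence $L=\phi_1-|\tau|$ there.

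In part 3, both densities are at least one on the band, and by (15) at least one of them tends to infinity at the band edges. So $L>0$ near the edges. ∎

For example, take $W_1=W_2=\pi/4$, which is fourfold oversampling. The classical formula gives $c/4$. If both databases store at least $2.33\,m$ bits after the binary point, the capacity is $c$. If they cover adjacent, disjoint windows at that precision, the capacity is still $3c/4$.

Part 1 also shows that $C$ increases as $W_2$ decreases to $W_1$. Thus, at high precision, filtering the second series more narrowly before cutting out its window helps the attacker, even though the removed frequencies are independent of the first series.

## VIII. Conclusion

We have determined the matching capacity, with a strong converse, for jointly stationary Gaussian entries with finitely many bands and coherence bounded away from one. The capacity depends on the stored precision through two weighted equilibrium measures, and it can be several times the classical spectral value. The results are asymptotic and assume ideal band limitation. Non-Gaussian sources, coherence approaching one, and guarantees at a fixed entry length are not covered.
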